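# Tighter Confidence Bands Give Worse Decisions: A Sharp Trade-off in Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence band for a density defines an ambiguity set, and hence both an upper bound on the optimal cost and a robust decision. We ask whether the band with the best bound also gives the best decision. For the newsvendor problem with convex costs, the two goals conflict, and we determine the trade-off up to constant factors. Suppose the density is unimodal and the bound must be accurate to $\epsilon$ from $N$ observations. Then the smallest worst-case regret of any band is of order

$$\frac1N+\Big(\frac{\log N}{N\epsilon^2}\,\log\frac{N\epsilon^3}{\log N}\Big)^2 .$$

The tightest bands therefore have regret at least of order $(\log N/N)^{2/3}$, and regret $O(1/N)$ is possible exactly when $\epsilon\gtrsim N^{-1/4}\log N$. An explicit band attains the whole curve, whereas retuning the Hengartner–Stark band cannot improve on $(\log N/N)^{2/3}$. We also find the curve for Hölder densities, which never reaches $1/N$.

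## 1 Introduction

A stochastic program minimizes an expected cost $\int f(x,\xi)p(\xi)\,d\xi$ over decisions $x$. When the density $p$ is known only through a sample, Chen, Lin and Xu [6] construct a confidence band $(l,u)$ for $p$ and solve the distributionally robust optimization (DRO) problem

$$\min_x\ \sup_{\tilde p\in\mathcal D}\int f(x,\xi)\tilde p(\xi)\,d\xi,\qquad \mathcal D=\Big\{\tilde p:\ l\le\tilde p\le u,\ \int\tilde p=1\Big\}.\tag{1}$$

They use the band of Hengartner and Stark [13] for unimodal densities and a kernel band for Hölder densities. Neither construction involves $f$. They prove that the optimal value of (1) converges to the true one, and they assess the decisions numerically.

Problem (1) makes two errors. The *gap* is the amount by which its optimal value exceeds the true optimal value. The *regret* is the true excess cost of its decision. When the band covers $p$, the regret is at most the gap, which suggests making the gap as small as possible. Does this give the best decisions?

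We show that it does not, for newsvendor problems with convex holding and shortage costs. Under unimodality, the best attainable orders are as follows.

| Permitted gap | Smallest worst-case regret |
|---|---|
| $(\log N/N)^{1/3}$, the least possible | $(\log N/N)^{2/3}$ |
| $N^{-a}$ with $1/4<a<1/3$ | $N^{4a-2}\log^4N$ |
| $N^{-1/4}\log N$ or more | $1/N$ |

Here is the reason. Accurate decisions force the upper band to be nearly proportional to $p$, and a small gap forces the factor to be close to one. Coverage, however, requires a large *relative* margin in a thin tail. A tight band therefore gives the tail too much weight. A looser band can inflate the rest of the distribution to match.

Section 2 states the trade-off. Section 3 constructs bands that attain it, and shows that they can also attain the exact minimax constant of the classical newsvendor problem. Section 4 develops the lower bounds and treats the shape-restricted band of [6]. The three theorems are proved in the Appendix.

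### 1.1 Literature review

We know of no earlier rates for the regret of (1). The closest work falls into four groups.

- **Confidence bands.** Shape-restricted bands are studied in [13, 9, 20, 8], where they are judged by their width. Our starting bands follow this literature. The behavior of Hölder estimation at low density is known from [18], and lower bounds for bands based on many local perturbations are standard; see, e.g., [5].
- **Density bands as ambiguity sets.** These go back to robust testing [14, 10]. The worst-case density in Lemma 2 is the primal form of the dual in [6]. For $l=0$ and two-piece costs, it gives the conditional value-at-risk order of [12].
- **Regret and robustness.** Sample average approximation (SAA) has regret of order $1/N$ when the density is bounded below near the optimum [7, 15], and $N^{-1/2}$ in general [3]. Expansions of DRO around SAA exhibit a bias that grows with the ambiguity radius [1, 11]. A Wasserstein ball can leave the SAA decision unchanged [16]. We instead optimize over all bands that cover the density.
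- **Plug-in estimators.** Bickel and Ritov [4] ask when one density estimator can be both rate-optimal and efficient for many functionals. Our question is an analogue for bands.

### 1.2 Notation and terminology

The sample consists of $N$ independent draws from a density $p$ on $[0,1]$, with law $P$ and distribution function $F$. Their empirical versions are $P_N$ and $F_N$. We put $\lambda=(\log N)/N$.

A *band* is a pair of integrable functions $0\le l\le u$ on $[0,1]$, computed from the sample and extended by zero. It *covers* $p$ if $l\le p\le u$ almost everywhere. We write $w=u-l$ and $\Omega=\int u-1$.

The significance level $\alpha\in(0,1)$ is fixed. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\alpha$ and the parameters in Assumptions 1 and 2. Throughout, $N$ is sufficiently large.

## 2 Data-Driven Ordering with a Confidence Band

We take $f(x,\xi)=\phi(\xi-x)$, where $x\in[0,1]$ is the order and $\xi$ is the demand.

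**Assumption 1 (Costs).** Fix $\Lambda>1$. The cost belongs to the set $\Phi$ of convex functions on $\mathbb R$ with $\phi(0)=0$ and $1\le \operatorname{sgn}(t)\phi'(t)\le\Lambda$ almost everywhere.

The classical cost is $\max\{c_st,-c_ht\}$, with critical ratio $q=c_s/(c_s+c_h)$. A third linear piece represents, for example, a surcharge on large shortages.

Put $\theta=1/(2+2\Lambda)$, and consider the condition

$$p(\xi)\ge\theta\quad\text{for almost every $\xi$ with }\theta\le F(\xi)\le1-\theta.\tag{2}$$

**Assumption 2 (Densities).** Fix $U\ge3$. The class $\mathcal P$ is one of the following.

- $\mathcal P_{SR}$: the densities $p\le U$ that are nondecreasing before, and nonincreasing after, a known mode $\mu\in[0,1]$.
- $\mathcal P_{H}$: the densities $p\le U$ satisfying (2) and $|p(s)-p(t)|\le L|s-t|^\rho$, with known $\rho\in(0,1]$ and $L\ge6$.

A unimodal density satisfies (2) automatically, because $p\ge F$ to the left of its mode and $p\ge1-F$ to the right.

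Define the true and robust objectives

$$G_\phi(x)=\int\phi(\xi-x)p(\xi)\,d\xi,\qquad V_\phi(x)=\sup_{\tilde p\in\mathcal D}\int\phi(\xi-x)\tilde p(\xi)\,d\xi ,$$

with minimizers $x^*_\phi$ and $\hat x_\phi$. Ties are broken arbitrarily, and $\hat x_\phi\in[0,1]$ is arbitrary if $\mathcal D$ is empty. Set

$$\operatorname{gap}(\phi)=V_\phi(\hat x_\phi)-G_\phi(x^*_\phi),\qquad \operatorname{reg}(\phi)=G_\phi(\hat x_\phi)-G_\phi(x^*_\phi).$$

We omit the subscript $\phi$ when it is clear.

**Lemma 1.** For $p\in\mathcal P$, $\phi\in\Phi$ and $x\in[0,1]$,

$$\theta|x-x^*|^2\le G(x)-G(x^*)\le G'(x)^2/(2\theta).$$

*Proof.* The equation $G'(x^*)=0$ and the slope bounds give $F(x^*)\in[2\theta,1-2\theta]$. By (2), $|F(x)-F(x^*)|\ge\theta|x-x^*|$. Since $\phi-|\cdot|$ is convex,

$$|G'(x)|\ge2|F(x)-F(x^*)|\ge2\theta|x-x^*|.$$

Integration gives the first inequality. The second follows from $G(x)-G(x^*)\le|G'(x)||x-x^*|$. ∎

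A *window* for $(\phi,x)$ is an interval $[a,b]\ni x$, not necessarily inside $[0,1]$, such that

$$\phi(a-x)=\phi(b-x),\qquad\int_a^bw=\Omega .$$

**Lemma 2.** Suppose $\mathcal D\ne\emptyset$. Then a window exists, and $p_x=u-w\mathbf 1_{[a,b]}$ attains the supremum in $V(x)$. Moreover, $V$ is convex and differentiable, with

$$V'(x)=-\int\phi'(\xi-x)p_x(\xi)\,d\xi,\qquad V'(\hat x)=0.\tag{3}$$

*Proof.* The $w$-mass of the sublevel sets of $\phi(\cdot-x)$ grows continuously from $0$ to $\int w$, and $0\le\Omega\le\int w$. So a window exists. Windows for the same $x$ are nested and have equal mass, so they define the same $p_x\in\mathcal D$.

For every $\tilde p\in\mathcal D$,

$$\big(\phi(\xi-x)-\phi(b-x)\big)\big(p_x(\xi)-\tilde p(\xi)\big)\ge0.$$

Integrating proves that $p_x$ is a maximizer. The expression in (3) is therefore a subgradient of the convex function $V$.

If $x_n\to x$, the smallest windows for $x_n$ are bounded, and each of their limit points is a window for $x$. By dominated convergence the subgradient is continuous, so $V$ is differentiable. Finally, $V'(0)<0<V'(1)$. ∎

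For $\phi=|\cdot|$ and a band covering $p$, the same computation at $\hat x$ gives

$$\operatorname{gap}(|\cdot|)\ge V(\hat x)-G(\hat x)=\int\operatorname{dist}(\xi,\{a,b\})\,|p_{\hat x}(\xi)-p(\xi)|\,d\xi.\tag{4}$$

**Definition 1.** A band is *$\epsilon$-tight* if, for every $p\in\mathcal P$, with probability at least $1-\alpha$ it covers $p$ and has $\operatorname{gap}(\phi)\le\epsilon$ for all $\phi\in\Phi$. Let

$$\mathcal R_N(\epsilon)=\inf_{\epsilon\text{-tight bands}}\ \sup_{p\in\mathcal P}\ \sup_{\phi\in\Phi}\ \mathbb E\operatorname{reg}(\phi).$$

Put $r_N=\lambda^{\rho/(2\rho+1)}$, with the convention $\rho=1$ for $\mathcal P_{SR}$, and

$$e_N(\epsilon)=\begin{cases}\lambda\epsilon^{-2}\log(\epsilon^3/\lambda)&\text{for }\mathcal P_{SR},\\ (\lambda/\epsilon)^{\rho/(\rho+1)}&\text{for }\mathcal P_H.\end{cases}$$

**Theorem 1.** For either class there are constants $c_0,C_0$ such that no band is $c_0r_N$-tight and, uniformly for $C_0r_N\le\epsilon\le c_0$,

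$$\mathcal R_N(\epsilon)\asymp\frac1N+e_N(\epsilon)^2 .$$

The upper bound holds even with the supremum over $\phi$ inside the expectation. The lower bound holds even for costs with at most three linear pieces.

*Proof.* See the Appendix. ∎

On $\mathcal P_H$, the regret is thus at least of order $(\log N/N)^{2\rho/(\rho+1)}$ throughout the range. Shape information allows a band to match the rate of SAA, while Hölder continuity does not.

## 3 Balanced Ambiguity Sets

Suppose that $u$ is a multiple of a density $\hat p$ and that $w$ is constant on the window. Since $\int_a^b\phi'(\xi-x)\,d\xi=0$, condition (3) reduces to the optimality condition for $\hat p$. Robustness then causes no bias. We will enlarge a valid band until it nearly has these two properties.

Let $E$ be the event that

$$\big|\sqrt{P_N(I)}-\sqrt{P(I)}\big|\le4\sqrt\lambda\quad\text{for all intervals }I.$$

For a fixed $I$, the left side exceeds $t$ with probability at most $2e^{-Nt^2}$ [17]. Apply this with $t^2=5\lambda$ to the at most $N^2$ intervals between quantiles of orders $j/N$. Every other interval is approximated from inside and outside by these, up to mass $2/N$. Since $\sqrt{5\lambda}+\sqrt{2/N}\le4\sqrt\lambda$, we get $\mathbb P(E)\ge1-N^{-2}$.

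Write $\bar p(I)=P(I)/|I|$ and $A^\pm(I)=(\sqrt{P_N(I)}\pm4\sqrt\lambda)_+^2/|I|$. On $E$,

$$A^-(I)\le\bar p(I)\le A^+(I),\qquad\big|\sqrt{A^\pm(I)}-\sqrt{\bar p(I)}\big|\le8\sqrt{\lambda/|I|}.\tag{5}$$

Fix $\gamma\in[2r_N,1]$. In both classes $\lambda/\gamma^2\le e_N(\gamma)$. We first find nonnegative starting functions that satisfy, on $E$,

$$l_0\le p\le u_0,\qquad\int\big(u_0-(1+\gamma)p\big)_++\int(p-l_0-\gamma)_+\le Ce_N(\gamma).\tag{6}$$

### 3.1 A shape-restricted starting band

For $\xi\in(\mu,1)$, set

$$u_0(\xi)=\min\Big\{U,\inf_{\mu\le y<\xi}A^+([y,\xi])\Big\},\qquad l_0(\xi)=\sup_{\xi<y\le1}A^-([\xi,y]).$$

Use the mirror image for $\xi<\mu$.

**Lemma 3.** These functions satisfy (6) for $p\in\mathcal P_{SR}$.

*Proof.* Coverage follows from (5) and monotonicity. By symmetry, it suffices to bound the integrals over $(\mu,1]$.

For real $s$, let $H(s)$ be the length of $\{\xi\in(\mu,1]:p(\xi)>s\}$. If $u_0(\xi)>t>0$ and $\xi-h>\mu$, then (5) gives $p(\xi-h)>t-16\sqrt{t\lambda/h}$. Hence, for every $h>0$,

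$$\big|\{u_0>t\ge(1+\gamma)p\}\big|\le\Big(h+H\big(t-16\sqrt{t\lambda/h}\big)-H\big(t/(1+\gamma)\big)\Big)_+ .$$

The first integral in (6) is the integral of the left side over $0<t<U$. Put $m=\lambda/\gamma^3$.

For $t\ge m$, take $h=1024\lambda/(\gamma^2t)$. Since $1-\gamma/2\ge1/(1+\gamma)$, the bound is at most $h$. These levels contribute at most $1024\lambda\gamma^{-2}\log(U/m)$.

For $t<m$, take $h=\gamma$. The bound is at most $\gamma+H(t-16\lambda/\gamma^2)-H(t)$. These levels contribute at most $17\lambda/\gamma^2$.

Finally, with $h=256U\lambda/\gamma^2$, (5) gives $l_0(\xi)\ge p(\xi+h)-\gamma$, where $p=0$ beyond $1$. The second integral is therefore at most $Uh$. ∎

### 3.2 A kernel starting band

Let $h=(\lambda/\gamma)^{1/(\rho+1)}$, and let $I_\xi\subset[0,1]$ be an interval of length $h$ containing $\xi$. Set

$$u_0(\xi)=A^+(I_\xi)+Lh^\rho,\qquad l_0(\xi)=\big(A^-(I_\xi)-Lh^\rho\big)_+ .$$

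**Lemma 4.** These functions satisfy (6) for $p\in\mathcal P_H$.

*Proof.* We have $|\bar p(I_\xi)-p(\xi)|\le Lh^\rho$, which gives coverage. By (5),

$$|A^\pm-\bar p|\le16\sqrt{\bar p\lambda/h}+64\lambda/h\le\gamma\bar p/U+C\lambda/(\gamma h).$$

Thus both $u_0-p$ and $p-l_0$ are at most $\gamma p/U+Ch^\rho$, and $h^\rho=e_N(\gamma)$. ∎

### 3.3 Balancing the band

**Algorithm 1 (Balanced band).** The inputs are the sample, $\gamma$, and $(l_0,u_0)$.

1. Put $k=\lceil1600\gamma^{-2}\log N\rceil$. Partition $[0,1]$ into intervals, each containing between $k$ and $2k$ observations.
2. On each interval $I$, set
$$u=u_0+\frac1{|I|}\Big((1+2\gamma)P_N(I)-\int_Iu_0\Big)_+ .$$
3. Put $\kappa=7U\gamma/\theta$ and $l=\min\{l_0,(u-\kappa)_+\}$. Return $(l,u)$.

**Proposition 1.** Let $Cr_N\le\gamma\le c$. On $E$, the balanced band covers $p$ and has area $\int w\le C\gamma$. Moreover, simultaneously for all $\phi\in\Phi$,

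$$\operatorname{gap}(\phi)\le3\Lambda\gamma,\qquad\Big|\int\phi'(\xi-\hat x_\phi)\,dP_N(\xi)\Big|\le Ce_N(\gamma),\tag{7}$$

where $\phi'$ denotes the left derivative.

*Proof.* The band contains $(l_0,u_0)$, so it covers $p$. Write $e=e_N(\gamma)$. The ratio $e/\gamma$ is as small as we wish once $\gamma/r_N$ is large enough.

*The upper band.* On $E$, the numbers $P(I)$ and $P_N(I)$ agree within a factor $1+\gamma/4$ for each interval of the partition. Thus

$$(1+\gamma)P(I)\le(1+2\gamma)P_N(I)\le(1+3\gamma)P(I).$$

The second inequality gives $u-u_0\le3U\gamma$. The first inequality and (6) show that the nonnegative numbers $\int_Iu-(1+2\gamma)P_N(I)$ sum to at most $Ce$. Since $k/N\le Ce$,

$$\sup_x\Big|\int_0^xu-(1+2\gamma)F_N(x)\Big|\le Ce,\qquad\Omega\le3\gamma.\tag{8}$$

The gap bound follows from $V(x^*)-G(x^*)\le\Lambda\int(u-p)=\Lambda\Omega$.

*The width.* We have $w=\max\{u-l_0,\min(u,\kappa)\}$ and $\kappa\ge(4U+1)\gamma$. By (6),

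$$\int(w-\kappa)_+\le Ce.\tag{9}$$

This also bounds the area.

*The window.* By (3), $p_{\hat x}$ gives $[0,\hat x]$ a mass in $[2\theta,1-2\theta]$. Both $p$ and $p_{\hat x}$ lie below $u$, so their distribution functions differ by at most $\Omega\le\theta/2$. Within distance $d=\theta/(2U)$ of $\hat x$, condition (2) therefore gives $u\ge p\ge\theta\ge\kappa$, and hence $w\ge\kappa$. Since $\kappa d>\Omega$, the window stays in this neighborhood.

Put $\psi=\phi'(\cdot-\hat x)$. Using (3), the identity $\int_a^b\psi=0$, and (9), we obtain

$$\Big|\int\psi u\Big|=\Big|\int_a^b\psi\,(w-\kappa)\Big|\le Ce.$$

The function $\psi$ is monotone and bounded by $\Lambda$. Integration by parts and (8) now give (7). ∎

A sufficiently loose balanced band loses nothing to first order, even against rules that know the cost.

**Theorem 2.** Let $\phi(t)=\max\{c_st,-c_ht\}\in\Phi$. The minimax expected regret over $\mathcal P_{SR}$, among all ordering rules, is $(A+o(1))/N$, where

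$$A=\begin{cases}\frac{c_s}2\big(1-\max\{\mu,\,q/U\}\big)&\text{if }\mu\le q,\\[2pt] \frac{c_h}2\big(1-\max\{1-\mu,\,(1-q)/U\}\big)&\text{if }\mu>q.\end{cases}$$

The robust order of the balanced band attains this value whenever $\gamma\le c$ and $\gamma N^{1/4}/\log N\to\infty$.

*Proof.* See the Appendix. ∎

## 4 Lower Bounds

### 4.1 What accurate decisions require

By reflection, assume $\mu\le1/2$. For $\mathcal P_H$, put $\mu=0$. Let $p_\triangle$ be the triangular density on $[0,3/4]$ with mode $\mu$. Its height is $8/3$, and its nonzero slopes exceed $3$ in absolute value. Write $J=(3/4,1]$.

The median $z_1$ of $p_\triangle$ satisfies $z_1+1/(2p_\triangle(z_1))<3/4$. Indeed, $1/p_\triangle(z_1)$ equals $3/4-z_1$ if $z_1\ge\mu$, and equals $z_1<1/2$ otherwise. We can therefore fix $q_2>1/2$, with $q_2/(1-q_2)\le\Lambda$, whose quantile $z_2$ satisfies

$$y_0:=z_1+\frac{z_2-z_1}{2q_2-1}<\frac34 .$$

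Fix $y\in(y_0,3/4)$ and a nondegenerate closed interval $I^\circ\subset(z_1,z_2)\setminus\{\mu\}$.

**Lemma 5.** There are constants $c_1>0$ and $C_1\ge1$ with the following property. Let $p\in\mathcal P$ satisfy $\|p-p_\triangle\|_\infty\le c_1$, and let $0\le\eta\le c_1$. Then there are two-piece costs $\phi_1,\phi_2\in\Phi$ and costs $\phi_3,\phi_4\in\Phi$ with at most three pieces, all determined by $p$ and $\eta$, such that every band that covers $p$ and has $\int_{I^\circ}(p-l)>6\eta$ satisfies:

(a) If $|\hat x_i-x_i^*|\le\eta$ for $i=1,2$, then $\int_J(u-p)\le\int_{z_1/2}^y(p-l)+3\eta$.

(b) If $|\hat x_i-x_i^*|\le\eta$ for $i=1,\dots,4$, then $\int_J(u-p)\le C_1\big(\operatorname{gap}(\phi_1)P(J)+\eta\big)$.

*Proof.* Take $\phi_1(t)=|t|$ and $\phi_2(t)=\max\{q_2t/(1-q_2),-t\}$, and put $q_1=1/2$. For small $c_1$, we have $p\le3$ and $\hat x_i=z_i+O(c_1)$ for $i=1,2$. In particular, $I^\circ\subset[\hat x_1,\hat x_2]$.

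*Step 1: the first window ends before $y$.* Let $[a_i,b_i]$ be a window for $(\phi_i,\hat x_i)$, $i=1,2$. The definition of a window and (3) give

$$\hat x_i=(1-q_i)a_i+q_ib_i,\qquad\int_{-\infty}^{a_i}w=q_i-F(\hat x_i)+\int_0^{\hat x_i}(p-l).$$

Since $|q_i-F(\hat x_i)|\le3\eta$, the hypothesis on $I^\circ$ makes $\int_{-\infty}^{a_i}w$ strictly larger for $i=2$. Both windows have mass $\Omega$, so $a_1<a_2$ and $b_1<b_2$. Consequently $\hat x_2-\hat x_1\ge(q_2-q_1)(b_1-a_1)$, and

$$b_1\le\hat x_1+\frac{\hat x_2-\hat x_1}{2q_2-1}=y_0+O(c_1).$$

For small $c_1$, this gives $y-b_1\ge c$.

The masses that $p_{\hat x_1}$ and $p$ give to $[\hat x_1,1]$ differ by at most $3\eta$. Hence $\int_{b_1}^1(u-p)\le\int_{\hat x_1}^{b_1}(p-l)+3\eta$, which proves (a). Also, (4) gives

$$\int_y^1(u-p)\le C\operatorname{gap}(\phi_1).\tag{10}$$

*Step 2: two surcharges.* Put $\tau=\min\{1,\Lambda-1\}$. Define $x_0$ and $s$ by

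$$2F(x_0)-1=\tau P(J)+6\Lambda\eta,\qquad s=\frac{\tau P(J)+12\Lambda\eta}{1-F(y)} .$$

Then $x_0=z_1+O(c_1)$ and $s=O(c_1)$. For small $c_1$, the costs

$$\phi_3(t)=|t|+\tau(t+x_0-3/4)_+,\qquad\phi_4(t)=|t|+s(t+x_0-y)_+$$

belong to $\Phi$. They satisfy $G_3'(x_0)=6\Lambda\eta$ and $G_4'(x_0)=-6\Lambda\eta$.

Each $G_i'$ is $6\Lambda$-Lipschitz because $p\le3$. Hence $x_3^*\le x_0-\eta$ and $x_4^*\ge x_0+\eta$. It follows that $\hat x_3\le x_0\le\hat x_4$, and so $V_3'(x_0)\ge0\ge V_4'(x_0)$.

The interval with center $x_0$ and radius $b_1-\hat x_1+|x_0-\hat x_1|$ contains $[a_1,b_1]$. It therefore contains a window for $(\phi_1,x_0)$. For small $c_1$, this window ends before $y$, so it is also a window for $(\phi_3,x_0)$ and $(\phi_4,x_0)$. Subtracting the two instances of (3) gives

$$0\le V_3'(x_0)-V_4'(x_0)=s\int_y^1u-\tau\int_Ju .$$

By (10),

$$\int_Ju\le\big(P(J)+12\Lambda\eta/\tau\big)\big(1+C\operatorname{gap}(\phi_1)\big).$$

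Since $\operatorname{gap}(\phi_1)\le1$, this proves (b). ∎

### 4.2 What coverage requires

Let $p_0$ be a density. Let the functions $g_j$ be supported on disjoint intervals $I_j$, called *cells*, and satisfy

$$\int g_j=0,\qquad|g_j|\le p_0/2,\qquad\int_{I_j} g_j^2/p_0\le\lambda/256.\tag{11}$$

Choose independent uniform signs $\sigma_j$, and draw the sample from $p_\sigma=p_0+\sum_j\sigma_jg_j$. Call a cell *open* if the band contains both $p_0+g_j$ and $p_0-g_j$ on it. For an open cell,

$$\int_{I_j}(u-p_\sigma)\ge\int|g_j|,\qquad\int_{I_j}(p_\sigma-l)\ge\int|g_j|.\tag{12}$$

**Lemma 6.** Fix a group of $n\ge N^{1/6}$ cells. The probability that a band covers $p_\sigma$ while fewer than $n/2$ of these cells are open tends to zero, uniformly over bands and over families satisfying (11).

*Proof.* Given the sample $\xi_1,\dots,\xi_N$, the signs are independent, with log-odds

$$S_j=\sum_{i:\,\xi_i\in I_j}\log\frac{p_0+g_j}{p_0-g_j}(\xi_i).$$

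Given $\sigma$, the mean of $\sigma_jS_j$ is a Kullback–Leibler divergence. The chi-square bound places it between $0$ and $8N\int g_j^2/p_0\le(\log N)/32$. Its variance is at most $14N\int g_j^2/p_0$. By the Chebyshev and Markov inequalities, with probability $1-o(1)$ at least $3n/4$ of the cells have $|S_j|\le(\log N)/10$.

Suppose also that fewer than $n/2$ cells are open. Then at least $n/4$ cells each exclude a sign of posterior probability at least $N^{-1/10}/2$. The posterior probability of coverage is at most $(1-N^{-1/10}/2)^{n/4}=o(1)$. ∎

### 4.3 The Hengartner–Stark band

In [6], a group size $K$ determines knots at the order statistics of ranks $1,K+1,\dots,(\lfloor N/K\rfloor-1)K+1$, together with rank $N$ if $K\nmid N$. We call the intervals between consecutive knots *blocks*.

A density in $\mathcal P_{SR}$ is *feasible* if every block has mass in $[c^-,c^+]$. The constants $c^\pm$ must make the true density feasible with probability at least $1-\alpha$. The band is the pointwise envelope of the feasible densities.

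This band can be loosened by changing $K$ or $c^\pm$, but doing so does not move it along the curve of Theorem 1.

**Theorem 3.** For every sequence $K=o(N)$ and all admissible $c^\pm$, this band satisfies

$$\sup_{p\in\mathcal P_{SR}}\ \sup_{\phi\in\Phi}\ \mathbb E\operatorname{reg}(\phi)\ge c\,(\log N/N)^{2/3}$$

for large $N$. If $K\asymp(N^2\log N)^{1/3}$, as in the experiments of [6], and $c^-\ge(1-O(r_N))K/N$, then the bound already holds for two-piece costs.

*Proof.* See the Appendix. ∎

## 5 Conclusions

For ambiguity sets defined by density bands, a more accurate optimal value forces a less accurate decision in the worst case. Theorem 1 gives the exact order of this trade-off, and Algorithm 1 attains it. The results concern large samples, so they do not contradict the small-sample experiments in [6].

The lower bound assumes that one band serves several costs, some with three pieces. We have not determined the optimal curve for two-piece costs alone, or for multivariate demand.

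## Appendix

### Proof of Theorem 1

**Upper bound.** Use Algorithm 1 with $\gamma=\epsilon/(3\Lambda)$. By Proposition 1, the band is $\epsilon$-tight. On $E$, (7) and integration by parts give

$$|G'(\hat x)|\le C\big(e_N(\epsilon)+\|F_N-F\|_\infty\big)\quad\text{for all }\phi\in\Phi.$$

Apply Lemma 1 and the Dvoretzky–Kiefer–Wolfowitz bound $\mathbb E\|F_N-F\|_\infty^2\le C/N$. The complement of $E$ contributes at most $\Lambda N^{-2}$.

**Test densities.** A *zigzag of slope $s$* on a cell $I$ starts at zero and has slopes $s,-s,-s,s$ on the four quarters of $I$. It has integral zero, height $s|I|/4$, and $L^1$ norm $s|I|^2/8$.

Let $T\ge0$ be nonincreasing, constant on $[0,3/4]$, and bounded by a sufficiently small constant. Put

$$p_0=\Big(1-\int T\Big)p_\triangle+T.$$

Pack $I^\circ$ with cells of length $h_0=c\lambda^{1/(2\rho+1)}$, carrying zigzags of slope $h_0^{\rho-1}$. For small $c$, these *central cells* satisfy (11), and there are more than $N^{1/6}$ of them. If the band covers $p_\sigma$ and half of them are open, then (12) gives

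$$\int_{I^\circ}(p_\sigma-l)\ge c\,r_N.\tag{13}$$

The densities $p_\sigma$ are within $c_1$ of $p_\triangle$ and belong to $\mathcal P$:

- For $\mathcal P_{SR}$, zigzags of slope $1$ preserve monotonicity on $I^\circ$.
- For $\mathcal P_H$, we will take $T$ constant. Then $p_0$ has Hölder constant at most $4$. A row of zigzags of length $h$ and slope $h^{\rho-1}$ adds at most $1$, and we will use at most two rows. Condition (2) holds for all densities close enough to $p_\triangle$, because $p_\triangle(\xi)\ge\frac43\int_\xi^1p_\triangle$.

**The least possible gap.** Take $T=0$. By Lemma 6, with positive probability a tight band covers $p_\sigma$, meets its gap bound, and has half of the central cells open. At least a quarter of the central cells are then open and at distance at least $c$ from both ends of the window. By (4) and (12), $\operatorname{gap}(|\cdot|)\ge cr_N$. So no band is $c_0r_N$-tight for small $c_0$.

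**From regret to accuracy.** Let $R$ be the worst-case expected regret of a band over $\mathcal P$ and the costs with at most three pieces. Set

$$\eta^2=\frac{8R}{\theta(1-\alpha)} .$$

Suppose $\eta\le c_2r_N$, where $c_2$ is so small that the bound (13) exceeds $6\eta$. Given $\sigma$, take the four costs of Lemma 5. By Lemma 1 and Markov's inequality, all four orders are accurate to $\eta$ with probability at least $1-(1-\alpha)/2$. Combining this with Lemma 6 gives the following statement, for one or two groups of cells that include the central group.

> (∗) Let an event imply coverage and have probability at least $1-\alpha$. If $\eta\le c_2r_N$, then with probability at least $(1-\alpha)/2-o(1)$ that event occurs, half of each group is open, and the conclusions of Lemma 5 hold for $p_\sigma$.

**Lower bound.** On $\mathcal P_{SR}$, the term $1/N$ follows from Theorem 2. It dominates when $\epsilon>N^{-1/5}$, so for that class we assume $\epsilon\le N^{-1/5}$. On $\mathcal P_H$, the term $e_N(\epsilon)^2$ always dominates.

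It remains to prove $\eta\ge ce_N(\epsilon)$ for an $\epsilon$-tight band. Since $e_N(\epsilon)\le Cr_N$, we may assume $\eta\le c_2r_N$. Put $\gamma=256C_1\epsilon$, which is at most $1$ for small $c_0$. We now choose $T$ and a second group of cells inside $J$.

*For $\mathcal P_{SR}$*, put $m=\lambda/\gamma^3$ and

$$T(\xi)=\frac m{\sqrt m+(\xi-3/4)_+}.$$

In the coordinate $\zeta=\sqrt m+\xi-3/4$, we have $p_0=m/\zeta$ on $J$. Let $\zeta_j=\sqrt m(1+\gamma)^j$ for $j\ge0$. Use all cells $[\zeta_j,\zeta_{j+1}]$ that fit in $J$, with zigzags of slope $m/(4\zeta_j^2)$.

These zigzags preserve monotonicity and satisfy $|g_j|\le\gamma p_0/8$ and $\int|g_j|=m\gamma^2/32$. Hence (11) holds. Each cell has mass $m\log(1+\gamma)$. For large $C_0$, the number $m$ is small, there are at least $1/\gamma\ge N^{1/6}$ cells, and $P(J)\asymp m\log(1/m)$.

*For $\mathcal P_H$*, put $h=(\lambda/(8\gamma))^{1/(\rho+1)}$ and $T\equiv h^\rho/\gamma$. This constant is at most $(r_N/\gamma)^{(2\rho+1)/(\rho+1)}$, so it is small for large $C_0$. Pack $J$ with cells of length $h$, carrying zigzags of slope $h^{\rho-1}$.

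Here $|g_j|\le\gamma p_0/4$ and $\int|g_j|=h^{\rho+1}/8$, so (11) holds. There are more than $N^{1/6}$ cells, and $P(J)=h^\rho/(4\gamma)$.

In both cases, any half of the new cells have $\sum\int|g_j|\ge\gamma P(J)/128$. Apply (∗) to the event in Definition 1. By (12) and Lemma 5(b), with positive probability

$$2C_1\epsilon P(J)=\frac{\gamma P(J)}{128}\le\int_J(u-p_\sigma)\le C_1\big(\epsilon P(J)+\eta\big).$$

Thus $\eta\ge\epsilon P(J)\ge ce_N(\epsilon)$. ∎

### Proof of Theorem 2

By reflection, assume $\mu\le q$. Put $x_0=\max\{\mu,q/U\}$ and $D=(1-x_0)/(1-q)\ge1$, so that $A=(c_s+c_h)Dq(1-q)/2$. The regret of an order $x$ is $(c_s+c_h)\int_{x^*}^x(F-q)$.

**Upper bound.** On $E$, (7) gives $|F_N(\hat x)-q|=o(N^{-1/2})$. Thus $F(\hat x)$ lies between two uniform order statistics with deterministic ranks $Nq\pm o(\sqrt N)$. Each has mean squared distance $(q(1-q)+o(1))/N$ from $q$, and their difference is $o(N^{-1/2})$ in $L^2$. Also, $F(\hat x)\to q$ uniformly on $E$.

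Suppose $F(\xi)=t\in(0,1)$. If $\xi>\mu$, monotonicity and $p\le U$ give

$$\frac1{p(\xi)}\le\frac{1-\max\{\mu,t/U\}}{1-t}.$$

If $\xi<\mu$, then $1/p(\xi)\le\mu/t$. Hence $1/p\le D+o(1)$ between $x^*$ and $\hat x$, and on $E$,

$$\operatorname{reg}(\phi)\le\tfrac12(c_s+c_h)(D+o(1))\big(F(\hat x)-q\big)^2 .$$

Taking expectations gives $(A+o(1))/N$, uniformly in $p$.

**Lower bound.** Let $p_\pi$ spread mass $\pi$ uniformly on $[0,x_0]$ and mass $1-\pi$ uniformly on $(x_0,1]$. For $\pi$ slightly below $q$, this density belongs to $\mathcal P_{SR}$: either $x_0=\mu$, or $x_0<\pi$ and the density is nonincreasing. The family has Fisher information $1/(\pi(1-\pi))$, and its optimal order is

$$\chi(\pi)=1-\frac{(1-q)(1-x_0)}{1-\pi}\in(x_0,1).$$

The local asymptotic minimax theorem [19, Theorem 8.11] implies that, for every $d>0$, every neighborhood $B$ of $\pi$ and all estimators $x_N$,

$$\liminf_N\ \sup_{\pi'\in B}\ N\,\mathbb E_{\pi'}\min\{|x_N-\chi(\pi')|,d\}^2\ge\chi'(\pi)^2\pi(1-\pi).$$

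Near $\chi(\pi)$, the regret is quadratic with coefficient $(c_s+c_h)(1-\pi)/(2(1-x_0))$, and it increases farther away. Shrinking $B$ and then letting $\pi\uparrow q$ gives the constant $A$. ∎

### Proof of Theorem 3

Use the test densities from the proof of Theorem 1, with only the central cells, and write $p=p_\sigma$. Define $\eta$ as before. We may assume $\eta\le c_2r_N$. By (∗), with probability bounded away from zero, $p$ is feasible and

$$\int_Ju\le C\big(P(J)+\eta\big).\tag{14}$$

Put $\nu=K/N$ and $\delta=r_N/\log N$. The arguments below also apply to the reflected knots when $\mu>1/2$.

**Case 1: $\nu\ge\delta$.** Choose a block $[z,z']$ spanning $K$ spacings that has $n\in[K-1,2K]$ observations to its right. Take $T$ constant, with $P(J)=(n+K/2)/N\asymp\nu$.

The probability masses to the right of $z$ and $z'$ have standard deviations $O(\sqrt K/N)=o(\nu)$. So, with probability tending to one, $z<3/4<z'$, and both $[z,3/4]$ and $[3/4,z']$ have mass in $[\nu/3,\nu]$. It follows that $3/4-z\le C\sqrt\nu$ and $z'-3/4\ge c$.

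For $x\in(3/4,z')$, replace $p$ on $[z,x]$ by its average there. This preserves feasibility, so $u(x)\ge\nu/(3(x-z))$. Therefore

$$\int_Ju\ge c\,\nu\log(1/\nu).\tag{15}$$

Since $\nu\to0$, (14) gives $\eta\ge c\nu\log(1/\nu)\ge cr_N$.

**Case 2: $\nu<\delta$.** Take $T=t\mathbf 1_{[0,3/4]}$ for a small constant $t>0$, so that $P(J)=0$. Suppose that $p$ is feasible and every block has mass at least $c^-/(1-\delta)$. For $3/4+2\delta/t\le x\le1$, the density

$$(1-\delta)p+\frac{\delta}{x-3/4}\mathbf 1_{(3/4,x]}$$

is then feasible. Hence $\int_Ju\ge\delta\log(t/(8\delta))\ge cr_N$, and (14) gives $\eta\ge cr_N$.

It remains to show that the smallest block mass falls in $[c^-,c^-/(1-\delta))$ with probability $o(1)$. We may assume $c^->0$. The block masses are distributed as $\Gamma_i/\Gamma$, where the $\Gamma_i$ are independent gamma variables with shapes $n_i\le2K$, and $\Gamma/N=1+O_P(N^{-1/2})$. Since $N^{-1/2}=o(\delta)$, it suffices to bound the probability that $Y=\min_i\log\Gamma_i$ lies in a fixed interval $B$ of length $4\delta$.

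Put $s=\sqrt{K\log N}$. The tail bound $\mathbb P(\Gamma_i\le n_i-x)\le e^{-x^2/(2n_i)}$ shows that all $\Gamma_i\ge n_i-3s$, except with probability at most $1/N$.

The log-density of $\log\Gamma_i$ has derivative $n_i-e^\omega$ at $\omega$. On the event just described, this derivative stays below $3s+2K/s\le5s$ while the coordinate is lowered by any $v\le1/s$. Lowering the smallest coordinate by $v$ is injective, preserves volume, and lowers $Y$ by $v$. Thus

$$\mathbb P(Y\in B-v)\ge e^{-5}\big(\mathbb P(Y\in B)-1/N\big),\qquad0\le v\le1/s .$$

Integrating over $v$ gives $\mathbb P(Y\in B)\le4e^5\delta s+1/N$. This tends to zero, because $(\delta s)^2\le N\delta^3\log N=1/\log N$.

**Two-piece costs.** Now let $\nu\asymp r_N$ and $c^-\ge(1-O(r_N))\nu$. Define $\eta$ using only two-piece costs, and suppose $\eta\le c_2r_N$. Statement (∗) still holds with conclusion (a) of Lemma 5. Use the density of Case 1.

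On a neighborhood of $[z_1/2,y]$, the density $p$ is Lipschitz and bounded below. For $\xi\ne\mu$ in this interval, let $I$ be the block adjacent to the one containing $\xi$, in the direction away from $\mu$. On $E$, both blocks have length $O(r_N)$, and $P(I)=(1+O(r_N))\nu$. Every feasible density is at least $c^-/|I|$ at $\xi$, so $l(\xi)\ge p(\xi)-O(r_N)$.

Lemma 5(a) now gives $\int_Ju=O(r_N)$, which contradicts (15). Hence $\eta>c_2r_N$. ∎
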